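# Median Bias in Differentially Private Quantile Estimation: Sharp Costs for Sample and Population Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator is median-unbiased when it overshoots its target with probability at most one half, and likewise undershoots it. We determine what this property costs for quantile release under pure differential privacy.

For the sample quantile, we construct an exactly median-unbiased mechanism that never leaves the clipping range. On regular samples with density $p(\theta)$ at the quantile, its error as $\epsilon\to0$ is $(1+o_P(1))\log(1/\epsilon)/(\epsilon np(\theta))$. This is optimal, including the constant. The previous lower and upper bounds had orders $1/(n\epsilon)$ and $1/(n\epsilon^2)$.

For the population quantile, we show that the distribution-free median bias has a threshold at $b^*=1/(\epsilon\sqrt n)+\sqrt{\log n/(\epsilon n)}$. Allowing a bias $b\gg b^*$ permits full asymptotic efficiency. Requiring $b\ll b^*$ makes the optimal error $(1+o(1))\sqrt{2\log(b^*/b)}$ standard errors.

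## 1 Introduction

Quantiles are among the statistics most often published under differential privacy [DMNS06]. The usual method is the exponential mechanism [MT07, Smi11]. It is accurate, but it drifts toward the side of the target where the data are sparser.

Moataz and Ramon [MR] study this drift. To remove it entirely, they symmetrize the dataset around the sample quantile, so that

$$\mathbb E\,M(x)=x_{(\lceil qn\rceil)}.$$

Their construction enlarges the clipping range, and they ask for a more practical unbiased mechanism.

Quantiles commute with increasing changes of scale, whereas expectations do not. A release that is unbiased for median income is generally biased for median log-income. The notion that shares the invariance of quantiles is median-unbiasedness:

$$\mathbb P\big(M(x)<x_{(\lceil qn\rceil)}\big)\le\tfrac12,\qquad \mathbb P\big(M(x)>x_{(\lceil qn\rceil)}\big)\le\tfrac12 .$$

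It also survives clipping. Symmetrization provides this property, but imposes much more. We therefore ask: *how accurate can a private quantile be if it only has to favor neither side?*

We obtain the following results.

- **An exactly median-unbiased mechanism** for the sample quantile. It runs in $O(n\log n)$ time, stays in the clipping range, and has an error bound on every dataset (Theorem 4.4).
- **A sharp logarithmic law.** As $\epsilon\to0$, a median-unbiased mechanism must miss its target by $(1-o(1))\log(1/\epsilon)/\epsilon$ ranks, and ours attains this bound (Theorem 5.3). Relative to unconstrained release, median-unbiasedness costs a factor of order $\log(1/\epsilon)$, while symmetry costs at least order $1/\epsilon$.
- **The exact order of the population bias.** For fixed $\epsilon$, the smallest distribution-free median bias of a $\sqrt n$-consistent private estimator has order $\sqrt{\log n/n}$. Without privacy it is zero.
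- **The optimal error below that threshold**, with its leading constant (Theorems 6.3 and 6.4).

Sections 2 and 3 give definitions and earlier work. Section 4 builds the mechanism for the sample quantile, and Section 5 shows that it is optimal. Section 6 treats the population quantile, and Section 7 lists limitations. All proofs are in the appendix.

## 2 Preliminaries

We rescale the clipping range to $[0,1]$, fix $q\in(0,1)$, and assume $0<\epsilon\le1$. In asymptotic statements $n\to\infty$, and $\epsilon$ may depend on $n$. We use the following notation.

- $r=\lceil qn\rceil$ and $\sigma^2=q(1-q)$.
- $x_{(i)}$ is the $i$-th order statistic of $x\in[0,1]^n$, with $x_{(i)}=0$ for $i\le0$ and $x_{(i)}=1$ for $i>n$.
- $N_x(t)$ counts the entries that are at most $t$, for $0\le t<1$. It is $-\infty$ for $t<0$ and $+\infty$ for $t\ge1$. Thus $N_x(t)\ge i$ if and only if $t\ge x_{(i)}$, for every integer $i$.
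- For an interval $J$, $|J|$ is its length and $n_x(J)$ is the number of entries in it.
- $F$ denotes both a distribution and its CDF. A $q$-quantile of $F$ is any $\theta$ with $F(\theta-)\le q\le F(\theta)$.
- $F$ is *regular* if it has a density $p$ on $[0,1]$ with $0<p_{\min}\le p\le p_{\max}<\infty$.

**Definition 2.1 (Differential Privacy [DMNS06]).** A mechanism $M$ is $\epsilon$-DP if $\mathbb P(M(x)\in E)\le e^\epsilon\,\mathbb P(M(x')\in E)$ for all Borel sets $E$ and all datasets $x,x'$ that differ in one entry.

**Definition 2.2 (Median Bias).** For a real random variable $Y$, let

$$\operatorname{mb}(Y,\theta)=\max\{\mathbb P(Y<\theta)-\tfrac12,\ \mathbb P(Y>\theta)-\tfrac12,\ 0\}.$$

The sample and population median biases of $M$ are

$$B_s(M)=\sup_x\operatorname{mb}(M(x),x_{(r)}),\qquad B_p(M)=\sup_{F,\theta}\operatorname{mb}(M(X),\theta).$$

In the second supremum, $F$ is any distribution on $[0,1]$, $\theta$ is any of its $q$-quantiles, and $X\sim F^n$.

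We use two standard consequences of group privacy. First, the laws of $M(x)$ are mutually absolutely continuous, so they share one countable set of atoms. Second, suppose $F=(1-\kappa)G+\kappa G'$. Couple samples from $F$ and $G$ so that they differ in at most $\mathrm{Bin}(n,\kappa)$ entries, as in [KV18]. This gives

$$\mathbb P_F(M\in E)\le(1-\kappa+\kappa e^\epsilon)^n\,\mathbb P_G(M\in E)\le e^{2\epsilon\kappa n}\,\mathbb P_G(M\in E).\tag{1}$$

## 3 Related work

**Unbiased release of a sample quantile:**

The closest lower bound is due to Asi and Duchi [AD20], who call median-unbiased mechanisms $\ell_1$-unbiased. Their Theorem 1 bounds the error through the local modulus of continuity, which gives order $1/(n\epsilon)$ on regular samples.

The data-adaptive, exactly median-unbiased constructions that we know of are symmetric about the target. They include smooth sensitivity [NRS07, BS19, HT24], whose error has order $1/(n\epsilon^2)$ on well-spread data, and the symmetrization of [MR]. We improve both the lower and the upper bound, and our bounds meet.

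**Bias in private statistical estimation:**

Tzamos et al. [TVZ20] find optimal rates for private medians without a bias constraint. Drechsler et al. [DGHM+22] construct nonparametric private confidence intervals, observe bias in their experiments, and leave open whether it is necessary. Section 6 answers the median-bias version of that question. For means, and for bias in expectation, Kamath et al. [KMR+23] prove a tradeoff with accuracy and privacy, and Nikolov and Tang [NT24] study optimal unbiased mechanisms.

**Median bias without privacy:**

A randomly chosen order statistic can be median-unbiased for every distribution [DR69, Zie04]. Kuchibhotla et al. [KBW22] show that control of the median bias is equivalent to the possibility of uniformly valid inference. Their Lemma 1 obtains bias at most $b$ by tossing a fair coin between the endpoints of a confidence interval of level $1-2b$. For the usual quantile intervals, this costs about $\sqrt{2\log(1/b)}$ standard errors.

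Both of our mechanisms start from this coin. For the sample quantile, we tilt it to cancel the remaining bias. For the population quantile, we add a test that replaces $\log(1/b)$ by $\log(b^*/b)$.

## 4 Median-unbiased differentially private quantile release

### 4.1 Skewed Exponential Mechanism - SEXP

Our building block is a widened exponential mechanism [AD20, AMS+20] with different slopes on the two sides of its target.

**Definition 4.1 (Skewed Exponential Mechanism).** Fix $\alpha,\beta,\rho>0$ and a target rank $R\in\mathbb R$. Draw $t\in[0,1+\rho)$ with density proportional to $e^{-\ell(t)}$, where

$$\ell(t)=\beta\,(R-N_x(t))_++\alpha\,(N_x(t-\rho)-R)_+ .$$

Return $\mathrm{SEXP}(x;R)=\min(t,1)$.

**Lemma 4.2.**

(a) The density of $t$ is at most $e^{-\ell(t)}/\rho$.

(b) If $R=R(x)$ has sensitivity at most $s$, then SEXP is $(1+s)(\alpha+\beta)$-DP.

(c) Let $\alpha=\beta=\epsilon/2$, let $R$ be a fixed integer, and let $X\sim F^n$ with $F$ regular. For integers $k\ge0$,

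$$\mathbb P\big(\mathrm{SEXP}(X;R)\notin[X_{(R-k)},X_{(R+k)}+\rho]\big)\le\frac{6e^{-\epsilon k/2}}{n\epsilon\rho\,p_{\min}} .$$

By (b), nearly the whole privacy budget can be spent on one slope.

### 4.2 Median-Unbiased Exponential Mechanism - MUEXP

**Definition 4.3 (Median-Unbiased Exponential Mechanism).** Fix $\eta\in(0,1/10]$ and $\rho>0$. Set

$$\alpha=\xi=\eta\epsilon,\qquad\beta=(1-4\eta)\epsilon,\qquad\lambda=\eta^2\epsilon .$$

Let $d_x(t)=\max\{r-N_x(t),\,N_x(t)-r+1\}$, and define

$$A(x)=\log\Big(1+\frac1\rho\int_0^1e^{-\lambda d_x(t)}dt\Big),\qquad R(x)=r+\frac{A(x)+\log(1/\xi)}{\beta}.$$

The upper candidate is $U_+=\mathrm{SEXP}(x;R(x))$. The lower candidate $U_-$ is its mirror image: apply the same construction to $1-x$ with rank $n+1-r$, and subtract the result from $1$. Compute

$$u=\mathbb P(U_+<x_{(r)}),\qquad l=\mathbb P(U_->x_{(r)}),\qquad \pi=\frac{1/2-l}{1-u-l}.$$

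Release $U_+$ with probability $\pi$, and $U_-$ otherwise.

The densities involved are piecewise constant with $O(n)$ pieces. After sorting, the mechanism therefore takes $O(n)$ real arithmetic operations.

**Theorem 4.4 (MUEXP Guarantees).** MUEXP is $\epsilon$-DP, takes values in $[0,1]$, and has $B_s=0$. For every dataset $x$ and integer $k\ge0$, its output lies outside $[x_{(r-k)}-\rho,\ x_{(r+k)}+\rho]$ with probability at most

$$2\exp\Big(2A(x)+\eta\Big[\frac{\log(1/(\eta\epsilon))}{1-4\eta}-(1-\eta)\epsilon k\Big]\Big).$$

The proof is in Appendix A.2. Each candidate lands on the wrong side with probability at most $\xi$, whatever the data. The coin that cancels these errors is then within $O(\xi)$ of fair, so it uses only $O(\xi)$ of the budget. We always have $A(x)\le\log(1+1/\rho)$, and $A(x)$ is much smaller on well-spread data.

## 5 Optimality guarantees

MUEXP deliberately aims away from the quantile. The next theorem shows that, for small $\epsilon$, every median-unbiased mechanism must do so.

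**Theorem 5.1 (Avoidance of the Target).** Let $M$ be $\epsilon$-DP with $B_s(M)\le b$. For every dataset $x$ and integer $k\ge1$,

$$\mathbb P\big(x_{(r-k)}<M(x)<x_{(r+k)},\ M(x)\ne x_{(r)}\big)\le(\epsilon+4b)\,e^{\epsilon k}.$$

Symmetry is a much more expensive requirement.

**Proposition 5.2 (Cost of Symmetry).** Let $M$ be $\epsilon$-DP, with $M(x)$ symmetric about $x_{(r)}$ for every $x$. If $g=x_{(r+\lceil1/\epsilon\rceil)}-x_{(r)}>0$, then for all $h\ge0$,

$$\mathbb P(|M(x)-x_{(r)}|\le h)\le2e\,\epsilon\,(1+h/g).$$

On regular samples $g$ has order $1/(n\epsilon)$. As $\epsilon\to0$, symmetric mechanisms thus need error of order at least $1/(n\epsilon^2)$. With no bias constraint, Lemma 4.2(c) with $\rho=1/(n\epsilon)$ gives error $O_P(1/(n\epsilon))$. Our first main result locates median-unbiasedness between the two.

**Theorem 5.3 (Sharp Cost for the Sample Quantile).** Suppose $\epsilon\to0$ and $n\epsilon/\log(1/\epsilon)\to\infty$. Let $X\sim F^n$, where $F$ is regular and its density is continuous at its $q$-quantile $\theta$. Put

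$$e_n=\frac{\log(1/\epsilon)}{\epsilon\,n\,p(\theta)} .$$

(a) For all $\epsilon$-DP mechanisms with $B_s=O(\epsilon)$ and every $\zeta\in(0,1)$,

$$\mathbb P\big(|M(X)-X_{(r)}|\le(1-\zeta)e_n\big)\to0 .$$

(b) MUEXP with $\rho=1/(n\epsilon)$ and $\eta=\min\{1/10,(\log(1/\epsilon))^{-1/2}\}$ satisfies

$$|M(X)-X_{(r)}|/e_n\to1\quad\text{in probability}.$$

The parameters in (b) do not depend on $F$. The theorem also shows that reducing the bias from $O(\epsilon)$ to zero is free to first order.

## 6 Population quantiles

Exact unbiasedness is not a useful goal here. If $B_p(M)=0$, the distribution $q\delta_0+(1-q)\delta_1$ forces $\mathbb P(0<M<1)=0$, and privacy extends this to every dataset. We therefore ask how small the bias can be.

Throughout this section $\epsilon\sqrt n\to\infty$. We set

$$K=\frac1\epsilon+\sqrt{\frac{\log n}{\epsilon}},\qquad b^*=\frac K{\sqrt n},$$

so that $b^*\to0$. For a bias level $b>0$, we write $\Lambda=\log(b^*/b)$.

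### 6.1 Tested Exponential Mechanism - TEXP

In the spirit of propose-test-release [DL09], a small part of the sample is used to test for long gaps and tight clusters.

**Definition 6.1 (Tested Exponential Mechanism).** Fix $\gamma\in(0,1/30]$, $\tau\ge1$ and $z\ge0$, and set $\rho=e^{-\tau/4}/(n\epsilon)$. Let $y$ be the first $n_1=\lceil\gamma n\rceil$ records, and let $x$ be the other $n_2=n-n_1$. With $J$ ranging over subintervals of $[0,1]$, define

$$H(y)=\max\Big\{\sup_J\big[\log(|J|/\rho)-\epsilon\,n_y(J)\big],\ \ \epsilon\max_{|J|\le\rho}n_y(J)\Big\}.$$

Put

$$r_-=\lfloor qn_2-z\sigma\sqrt{n_2}\rfloor,\qquad r_+=\lceil qn_2+z\sigma\sqrt{n_2}\rceil+1 .$$

Draw $R\in\{r_-,r_+\}$ independently of the data, with weights such that $\mathbb P(N<R)=1/2$ for an independent $N\sim\mathrm{Bin}(n_2,q)$.

The test passes with probability $1/(1+e^{H(y)-\tau})$. If it passes, release $\mathrm{SEXP}(x;R)$ with $\alpha=\beta=\epsilon/2$. Otherwise release $0$ or $1$ with equal probability.

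The weights exist because $N$ has a median between $\lfloor qn_2\rfloor$ and $\lceil qn_2\rceil$ [KB80].

**Lemma 6.2 (TEXP DP and Bias Guarantees).** TEXP is $\epsilon$-DP. Let $\psi(j)=\min\{1,3e^{\tau-q\gamma\epsilon|j|/4}\}$. If $n\ge150$ and $r_-\ge0$, then

$$B_p(\mathrm{TEXP})\le2e^{-cn}+\max_{R\in\{r_-,r_+\}}\mathbb E\,\psi(N-R),$$

where $c>0$ depends only on $q$.

**Theorem 6.3 (TEXP Consistency Guarantees).** In each case below, the parameters can be chosen independently of $F$. The bias bound holds for all large $n$, and the accuracy statement holds for every regular $F$.

(a) If $b/b^*\to\infty$, then $B_p\le b$ and $\sqrt n\,(F(M)-q)\xrightarrow{d}\mathcal N(0,\sigma^2)$.

(b) If $\epsilon\log n\to\infty$, then for each fixed $\gamma$ we have $B_p=O(b^*)$ and $\sqrt n\,(F(M)-q)\xrightarrow{d}\mathcal N(0,\sigma^2/(1-\gamma))$.

(c) If $\Lambda\to\infty$ and $\Lambda=o(n\epsilon^2)$, then $B_p\le b$ and $|F(M)-q|=(1+o_P(1))\,\sigma\sqrt{2\Lambda/n}$.

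The limit in (a) is that of the non-private sample quantile. When $p$ is continuous at $\theta$, dividing by $p(\theta)$ converts these statements into statements about $M-\theta$.

### 6.2 A matching lower bound

**Theorem 6.4 (Sharp Cost for the Population Quantile).** Let $M$ be $\epsilon$-DP with $B_p(M)\le b$, where $\Lambda\to\infty$ and $\Lambda=o(n)$. For every regular $F$ and every $\zeta\in(0,1)$,

$$\mathbb P_F\Big(|F(M)-q|\le(1-\zeta)\,\sigma\sqrt{2\Lambda/n}\Big)\to0 .$$

In particular, mechanisms with $B_p=o(b^*)$ are not $\sqrt n$-consistent at any regular distribution.

The proof, in Appendix D, uses the bias constraint only for distributions with bounded densities. The two terms of $K$ have different origins.

The term $1/\epsilon$ comes from gaps. A nearly unbiased mechanism must avoid an empty interval at the quantile. Privacy prevents it from behaving very differently once about $1/\epsilon$ records are added there.

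The term $\sqrt{\log n/\epsilon}$ comes from clusters. An accurate, nearly unbiased mechanism must hit a cluster of $k$ records in proportion to its mass. If the cluster is denser than the background by a factor $2e^{2\epsilon k}$, privacy prevents this. When $\epsilon k^2$ is a small multiple of $\log n$, such clusters also occur by chance, so the mechanism cannot screen them out.

**Example 6.5.** Fix $\epsilon$. By Theorems 6.3(b) and 6.4, the smallest bias compatible with $\sqrt n$-consistency has order $\sqrt{\log n/n}$. The non-private sample quantile has bias $O(n^{-1/2})$. If we require bias $n^{-1/2}$ from a private mechanism, its optimal error is

$$|F(M)-q|=(1+o_P(1))\sqrt{\frac{q(1-q)\log\log n}{n}} .$$

## 7 Conclusion

For the sample quantile, median bias can be removed exactly, inside the clipping range, at a sharp cost of $\log(1/\epsilon)/\epsilon$ ranks. For the population quantile, reducing it is asymptotically free while $b\gg b^*$, and costs $\sqrt{2\log(b^*/b)}$ standard errors when $b\ll b^*$.

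The sharp constants are asymptotic, and we have not evaluated the mechanisms empirically. We do not determine the optimal constants when $b$ is comparable to $b^*$, or the optimal error when $\Lambda$ has order $n\epsilon^2$ or more. Relaxed privacy definitions and the joint release of many quantiles are natural next steps.

# Appendix

## A Median-unbiased differentially private quantile release

### A.1 Proof of Lemma 4.2

(a) Let $j=\lceil R\rceil$. For $t\in[x_{(j)},x_{(j)}+\rho)$ we have $N_x(t)\ge j$ and $N_x(t-\rho)\le j-1$, so $\ell(t)=0$. The normalizing constant is therefore at least $\rho$.

(b) If the difference of two losses takes values in an interval of length $v$, the normalized densities differ by a factor of at most $e^v$. This is the bounded-range observation of [DDR20].

For adjacent datasets, we may order them so that $N_{x'}-N_x\in\{0,1\}$ on $[0,1)$. With $R$ fixed, the first term of $\ell$ changes by an amount in $[-\beta,0]$, and the second by an amount in $[0,\alpha]$. With the dataset fixed, changing $R$ by at most $s$ also moves the two terms in opposite directions, by at most $s\beta$ and $s\alpha$. The total change lies in an interval of length $(1+s)(\alpha+\beta)$.

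(c) Each spacing $[X_{(i)},X_{(i+1)})$, $0\le i\le n$, has expected length at most $1/(np_{\min})$. An output outside the stated interval requires $t$ to lie in a spacing with $i<R-k$, or $t-\rho$ to lie in one with $i\ge R+k$. In either case $\ell(t)\ge\epsilon|i-R|/2$. Apply (a) and $\sum_{j\ge k}e^{-\epsilon j/2}\le(3/\epsilon)e^{-\epsilon k/2}$ on each side. □

### A.2 Proof of Theorem 4.4

Reflection leaves $A(x)$ unchanged, so every bound for $U_+$ has a mirror image for $U_-$.

*Wrong-side probability.* If $t<x_{(r-k)}$, then $d_x(t)=r-N_x(t)>k$ and

$$\ell(t)\ge A(x)+\log(1/\xi)+\beta d_x(t).$$

Lemma 4.2(a) and the definition of $A$ give

$$\mathbb P(U_+<x_{(r-k)})\le\xi e^{-(\beta-\lambda)k}.\tag{2}$$

Taking $k=0$ shows that $u,l\le\xi\le1/10$. In particular, $\pi\in(0,1)$.

*Bias.* The choice of $\pi$ gives

$$\mathbb P(M<x_{(r)})\le\pi u+(1-\pi)(1-l)=\tfrac12,$$

$$\mathbb P(M>x_{(r)})\le\pi(1-u)+(1-\pi)l=\tfrac12 .$$

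*Privacy.* Since $d_x(t)$ has sensitivity at most $1$, the sensitivity of $A$ is at most $\lambda$ and that of $R$ is at most $\lambda/\beta$. By Lemma 4.2(b) and $\alpha\le\beta$, each candidate has privacy parameter at most $\alpha+\beta+2\lambda$.

Both $\pi$ and $1-\pi$ lie in $\big[\frac{1/2-\xi}{1-\xi},\frac{1/2}{1-\xi}\big]$. Between any two datasets, they change by a factor of at most $(1-2\xi)^{-1}\le e^{2.5\xi}$. The mixture therefore has privacy parameter at most

$$(1-3\eta+2\eta^2+2.5\eta)\epsilon\le\epsilon .$$

*Accuracy.* Let $s=t-\rho\in[x_{(r+k)},1)$. Then $d_x(s)-1=N_x(s)-r\ge k$, so

$$\ell(t)\ge\lambda d_x(s)-\lambda+(\alpha-\lambda)k-\alpha(R-r).$$

Consequently,

$$\mathbb P(U_+>x_{(r+k)}+\rho)\le\exp\big(A+\lambda+\alpha(R-r)-(\alpha-\lambda)k\big).$$

Here $\alpha-\lambda=\eta(1-\eta)\epsilon$ and $\alpha(R-r)\le A+\frac{\eta}{1-4\eta}\log(1/\xi)$. Add (2), and use $\beta\ge\alpha$ and $\xi+e^\lambda\le2$. This proves the bound for each candidate, and hence for their mixture. □

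## B Optimality guarantees

### B.1 Proof of Theorem 5.1

We bound the mass of $(x_{(r)},x_{(r+k)})$, assuming that this interval is nonempty. Form $y$ from $x$ by moving the entries of ranks $r+1,\dots,r+k-1$ to $1$, ignoring ranks above $n$. Form $y'$ by also moving the entry of rank $r$ to $1$. Then $y$ and $y'$ are adjacent, with $y_{(r)}=x_{(r)}$ and $y'_{(r)}=x_{(r+k)}$.

The bias constraint and privacy give

$$\mathbb P(M(y)>x_{(r)})\le\tfrac12+b,\qquad\mathbb P(M(y)\ge x_{(r+k)})\ge e^{-\epsilon}(\tfrac12-b).$$

The interval thus has mass at most $\epsilon/2+2b$ under $M(y)$. By group privacy, its mass under $M(x)$ is at most $e^{\epsilon k}(\epsilon/2+2b)$. Moving entries to $0$ gives the same bound for $(x_{(r-k)},x_{(r)})$. □

### B.2 Proof of Proposition 5.2

Take $y,y'$ as above with $k=\lceil1/\epsilon\rceil$. Alternating privacy and symmetry gives, for every $t$,

$$\begin{aligned}\mathbb P(M(y)>t+2g)&\ge e^{-\epsilon}\,\mathbb P(M(y')>t+2g)=e^{-\epsilon}\,\mathbb P(M(y')<2x_{(r)}-t)\\&\ge e^{-2\epsilon}\,\mathbb P(M(y)<2x_{(r)}-t)=e^{-2\epsilon}\,\mathbb P(M(y)>t).\end{aligned}$$

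Every interval $(t,t+2g]$ therefore has mass at most $2\epsilon$ under $M(y)$. Since $k-1\le1/\epsilon$, its mass under $M(x)$ is at most $2e\epsilon$. At most $1+h/g$ such intervals are needed to cover $[x_{(r)}-h,x_{(r)}+h]$. □

### B.3 Proof of Theorem 5.3

Let $k\to\infty$ with $k=o(n)$. The variables $|F(X_{(r\pm k)})-F(X_{(r)})|$ have law $\mathrm{Beta}(k,n+1-k)$, and all three order statistics tend to $\theta$ in probability. Hence

$$|X_{(r\pm k)}-X_{(r)}|=(1+o_P(1))\frac{k}{np(\theta)} .\tag{3}$$

(a) The atoms of $M$ lie in a fixed countable set, so $\mathbb P(M(X)=X_{(r)})=0$. For $k=\lceil(1-\zeta/2)\log(1/\epsilon)/\epsilon\rceil$, the bound in Theorem 5.1 is $O(\epsilon^{\zeta/2})$. Now apply (3).

(b) The function $d_X$ takes each positive integer value on at most two spacings. Thus

$$\mathbb E\,e^{A(X)}\le1+\frac{2}{\rho\,n\,p_{\min}\lambda}=1+\frac{2}{\eta^2p_{\min}},$$

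and $A(X)=O_P(\log\log(1/\epsilon))$. For fixed $\zeta>0$, take $k=\lceil(1+\zeta)\log(1/\epsilon)/\epsilon\rceil$. The exponent in Theorem 4.4 is then

$$2A(X)-(\zeta-o(1))\sqrt{\log(1/\epsilon)},$$

which tends to $-\infty$ in probability. Since $\rho=o(e_n)$, equation (3) gives the upper bound. Part (a) gives the lower bound. □

## C Tested Exponential Mechanism - TEXP

### C.1 Proof of Lemma 6.2

*Privacy.* The sensitivity of $H$ is at most $\epsilon$. Changing a record of $y$ therefore changes both test probabilities by a factor of at most $e^\epsilon$. Changing a record of $x$ affects only SEXP, which is $\epsilon$-DP.

*What the test certifies.* Fix any $F$ and any $q$-quantile $\theta$. Let $\pi_F>0$ be the probability of passing, and put $v=\tau+\log(1/\pi_F)$. Then $e^{-v}\le\mathbb E\,e^{-H(y)}$. The binomial generating function gives

$$\mathbb E\,e^{\epsilon n_y(J)}\le e^{2\epsilon n_1F(J)},\qquad \mathbb E\,e^{-\epsilon n_y(J)}\le e^{-\epsilon n_1F(J)/2}.$$

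The two parts of $H$ therefore imply

$$e^{-2\epsilon n_1F(J)}\le\frac{\rho e^v}{|J|}\quad\text{for all }J,\qquad F(J)\le\frac{2v}{\epsilon n_1}\quad\text{if }|J|\le\rho .\tag{4}$$

*Conditioning on a rank.* As in [DGHM+22], we condition on the rank of $\theta$. Generate the records of $x$ by applying the quantile function of $F$ to independent uniform variables. Call a record *low* if its uniform variable is at most $q$, and *high* otherwise. Low records are at most $\theta$, and high records are at least $\theta$.

The number $N$ of low records is $\mathrm{Bin}(n_2,q)$. By Hoeffding's inequality, outside an event of probability $2e^{-cn}$,

$$N\ge qn_2/2,\qquad n_2-N\ge(1-q)n_2/2 .$$

Condition on such a value of $N$ and on $R$. Write $j=|N-R|$ and $U=\mathrm{SEXP}(x;R)$. Note that $n_2\ge24n_1$.

Suppose first that $N\ge R$. By Lemma 4.2(a),

$$\mathbb P(U>\theta\mid x)\le\frac1\rho\int_{\theta-\rho}^1e^{-\frac\epsilon2(N_x(s)-R)_+}\,ds .\tag{5}$$

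For $s>\theta$, put $J=(\theta,s]$. Then $N_x(s)\ge N+n_x(J)$, and $n_x(J)$ is conditionally $\mathrm{Bin}(n_2-N,F(J)/(1-q))$. Using $1-e^{-\epsilon/2}\ge\epsilon/3$ and (4),

$$\mathbb E\,e^{-\epsilon n_x(J)/2}\le e^{-\epsilon n_2F(J)/6}\le e^{-4\epsilon n_1F(J)}\le\min\Big\{1,\Big(\frac{\rho e^v}{s-\theta}\Big)^2\Big\}.$$

This part of (5) has expectation at most $2e^{v-\epsilon j/2}$.

Assume for now that $\theta\ge\rho$, and put $J=(\theta-\rho,\theta]$. For $s\in J$, $N_x(s)$ is at least $N$ minus the number of low records in $J$. That number is conditionally binomial, with success probability at most $F(J)/q$. By (4), the remaining part of (5) has expectation at most

$$e^{-\epsilon j/2}e^{\epsilon nF(J)/q}\le e^{v/\nu-\epsilon j/2},\qquad\text{where }\nu=q\gamma/2 .$$

Altogether,

$$\mathbb P(U>\theta\mid N,R)\le3e^{v/\nu-\epsilon j/2}.\tag{6}$$

If $\theta<\rho$, applying (4) to $[0,\theta]$ gives $v/\nu\ge\epsilon n$. Since $j\le n$, (6) then holds trivially.

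Suppose now that $N<R$. For $t<\theta$ and $J=(t,\theta)$, we have $N_x(t)\le N-n_x(J)$, where $n_x(J)$ is conditionally $\mathrm{Bin}(N,F(J)/q)$. The calculation used for $s>\theta$ gives $\mathbb P(U<\theta\mid N,R)\le2e^{v-\epsilon j/2}$. This is also at most the right side of (6).

*Conclusion.* We have $\pi_F=e^{\tau-v}\le1$, and $\min(1,a)\le a^\nu$ for $a\ge0$. Hence

$$\pi_F\min\{1,3e^{v/\nu-\epsilon j/2}\}\le\psi(j).$$

The test is independent of $(x,R)$, so

$$\mathbb P(M>\theta)\le\tfrac12(1-\pi_F)+\pi_F\,\mathbb P(N<R)+2e^{-cn}+\mathbb E\,\psi(N-R).$$

The first two terms sum to $1/2$. The same bound holds for $\mathbb P(M<\theta)$, with $\mathbb P(N\ge R)$ in place of $\mathbb P(N<R)$. □

### C.2 Proof of Theorem 6.3

*Accuracy.* We first show that the conditions

$$\tau\to\infty,\quad\tau\ge4\sqrt{\epsilon\log n},\quad\log(1/\gamma)=o(\tau),\quad\tau=o(\epsilon\sqrt n),\quad z=o(\sqrt n)\tag{7}$$

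imply, for every regular $F$,

$$F(M)=F(x_{(R)})+o_P(n^{-1/2}).\tag{8}$$

Consider the $O(n^2)$ open intervals whose endpoints have the form $F^{-1}(i/n)$. By Chernoff's bound, with probability tending to one, each of them with expected count at least $24\log n$ contains at least half that expected count. On this event, every interval satisfies

$$n_1F(J)\le2n_y(J)+24\log n+2 .$$

Therefore

$$\sup_J\frac{|J|}\rho e^{-\epsilon n_y(J)}=O\big((1+\epsilon\log n)e^{\tau/4}/\gamma\big)=O(\tau^2e^{\tau/4}/\gamma).$$

The first part of $H$ is thus at most $\tau/2$ for large $n$.

Every interval of length at most $\rho$ lies in one of at most $1+1/\rho$ fixed intervals of length $2\rho$. Each has expected count $\mu\le2p_{\max}e^{-\tau/4}/\epsilon$. For $i=\lceil\tau/(2\epsilon)\rceil$ and large $n$, its count reaches $i$ with probability at most $(e\mu/i)^i\le e^{-\tau^2/(8\epsilon)}$. By (7), the union bound is at most

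$$2\exp\Big(\log n+\frac\tau4-\frac{\tau^2}{8\epsilon}\Big)\le2\exp\Big(\frac\tau4-\frac{\tau^2}{16}\Big)\to0 .$$

So $H\le\tau/2$ and the test passes, with probability tending to one. Lemma 4.2(c) with $k=\lceil\tau/\epsilon\rceil$ has failure probability $O(e^{-\tau/4})$. It follows that $F(M)-F(x_{(R)})=O_P(\tau/(n\epsilon))$, which proves (8).

*Parts (a) and (b).* Take $z=0$. We have $\sum_{j\in\mathbb Z}\psi(j)=O(\tau/(\gamma\epsilon))$, and every point mass of $N$ is $O(n^{-1/2})$. Lemma 6.2 gives

$$B_p=O\Big(\frac{\tau}{\gamma\epsilon\sqrt n}\Big).$$

For (b), take $\tau=4\epsilon K$. For (a), take $\gamma=1/\omega$ and $\tau=4\omega\epsilon K$, where $\omega\to\infty$ and $\omega^2b^*=o(\min\{b,1\})$. In both cases, the bias bound and (7) hold. The limit laws follow from (8), from $R=qn_2+O(1)$, and from the central limit theorem for uniform order statistics.

*Part (c).* Again take $\gamma=1/\omega$ and $\tau=4\omega\epsilon K$. Let $\omega\to\infty$ slowly enough that

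$$\log\omega=o(\Lambda),\qquad\omega^3b^*\to0,\qquad\omega^2\sqrt\Lambda=o(\epsilon\sqrt n).$$

Fix $\delta>0$ and let $z^2=2(1+\delta)\Lambda$. Then (7) holds. For $|j|\le z\sqrt n/\omega$, Stirling's formula gives

$$\mathbb P(N=r_\pm+j)=O(n^{-1/2})\,e^{-(1-o(1))z^2/2}.$$

Splitting the expectation in Lemma 6.2 at this value of $|j|$ yields

$$B_p\le2e^{-cn}+3\exp\Big(\tau-\frac{qz\epsilon\sqrt n}{4\omega^2}\Big)+O(\omega^2b^*)\,e^{-(1+\delta-o(1))\Lambda}.$$

The last term is $o(b)$. We also have $\log(1/b)\le\Lambda+\log(\epsilon\sqrt n)=o(n)$, so the first term is $o(b)$. By the choice of $\omega$, each of $\tau$, $\Lambda$ and $\log(\epsilon\sqrt n)$ is $o(z\epsilon\sqrt n/\omega^2)$. Hence the middle term is $o(b)$ too.

These estimates do not involve $F$, so we may let $\delta\to0$ slowly while keeping $B_p\le b$. Finally,

$$F(x_{(R)})=q\pm z\sigma/\sqrt{n_2}+O_P(n^{-1/2}),$$

and (8) completes the proof. □

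## D Proof of Theorem 6.4

The argument differentiates the bias constraint along a parametric family, as in Cramér–Rao arguments and [KMR+23]. The cluster is hidden by a second-moment argument of the kind used in signal detection [IS03].

### D.1 Reduction to a sum over cells

Applying $F^{-1}$ to the inputs and $F$ to the output preserves privacy and the bias bound. We may therefore assume that $F$ is uniform. Put $h=(1-\zeta)\sigma\sqrt{2\Lambda/n}$, so that $h\to0$ and $h\sqrt n\to\infty$. Define

$$g=-\frac{\mathbb 1_{[0,\,q-5h]}}{q-5h}+\frac{\mathbb 1_{[q+5h,\,1]}}{1-q-5h},\qquad a=\int g^2\to\sigma^{-2}.$$

For $|s|\le2h$, let $F_s$ have density $1+sg$. Then $F_s(t)=t-s$ whenever $|t-q|\le5h$. Write $\mathbb P_s$ for sampling from $F_s$, and $L_s(x)=\prod_j(1+sg(x_j))$ for the likelihood. In this appendix, $\mathbb E$ refers to uniform data.

Given $w=o(h)$, choose a grid $t_i=t_0+iw$, $0\le i\le m$, that avoids the atoms of $M$ and satisfies

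$$t_0\in[q-h-w,\,q-h),\qquad t_m\in[q+h,\,q+h+w).$$

Let $I_i=(t_{i-1},t_i]$. For large $n$, $mw\le3h$. Given numbers $s_i$ with $\max_i|s_i|\le h'=(1+o(1))h$, set

$$S=\sum_{i=1}^m\mathbb P_{s_i}(M\in I_i).$$

Under $\mathbb P_0$, each of $\log L_{\pm h'}$ has variance $O(\Lambda)$ and mean

$$-(1+o(1))\,nah^2/2=-((1-\zeta)^2+o(1))\Lambda .$$

The function $s\mapsto\log L_s$ is concave. Chebyshev's inequality therefore shows that, with probability tending to one,

$$\min_{|s|\le h'}L_s\ge e^{-((1-\zeta)^2+o(1))\Lambda}.$$

Changing measure in each cell on this event gives

$$\mathbb P_0(|M-q|\le h)\le o(1)+S\,e^{((1-\zeta)^2+o(1))\Lambda}.$$

It remains to choose $w$ and the $s_i$ so that

$$S\le e^{-(1-o(1))\Lambda}.\tag{9}$$

By passing to subsequences, we may assume that either $\log(\epsilon K)=o(\Lambda)$ or $\Lambda=O(\log(\epsilon K))$.

### D.2 Gaps: the case $\log(\epsilon K)=o(\Lambda)$

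Take $w=1/(n\epsilon)=o(h)$ and $s_i=t_{i-1}-q(1-w)$. Let $G_i$ be $F_{s_i}$ conditioned on the complement of $I_i$. Both endpoints of $I_i$ are $q$-quantiles of $G_i$, so

$$\mathbb P_{G_i}(M\in I_i)=\mathbb P_{G_i}(M>t_{i-1})+\mathbb P_{G_i}(M<t_i)-1\le2b .$$

Since $F_{s_i}=(1-w)G_i+w\,\mathrm{Unif}(I_i)$, inequality (1) gives $\mathbb P_{s_i}(M\in I_i)\le2e^2b$. Thus

$$S\le6e^2bh/w=O(\sqrt\Lambda\,\epsilon K\,e^{-\Lambda}),$$

which proves (9).

### D.3 Clusters: the case $\Lambda=O(\log(\epsilon K))$

Since $\epsilon K=1+\sqrt{\epsilon\log n}$, we now have $\epsilon\log n\to\infty$ and $\Lambda=O(\log\log n)$. Set

$$k=\tfrac18\sqrt{\log n/\epsilon},\qquad\kappa=k/n,\qquad D=2e^{2\epsilon k},\qquad w=\kappa/D .$$

Then $k$ has the same order as $K$, and $\frac18\sqrt{\log n}\le k=o(\log n)$. Also $D=n^{o(1)}$, $h=n^{-1/2+o(1)}$ and $\kappa=o(h)$. Put

$$s_i=t_i-\frac{q-\kappa}{1-\kappa},\qquad\Delta=w+\frac\kappa{1-\kappa},\qquad G_{s,i}=(1-\kappa)F_s+\kappa\,\mathrm{Unif}(I_i).$$

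Because $g$ vanishes on $I_i$, a sample from $G_{s,i}$ has density $L_sW_i$, where

$$W_i(x)=\prod_j\big(1-\kappa+D\,\mathbb 1_{I_i}(x_j)\big).$$

Let $\varphi_i(x)=\mathbb P(M(x)\le t_i)$, and let primes denote derivatives in $s$.

The score $T_s=\sum_jg(x_j)/(1+sg(x_j))$ is a sum of independent, bounded, centered variables under both $F_s$ and $G_{s,i}$. Moreover, $L'_s=L_sT_s$ and $|L_s''|\le L_s(T_s^2+O(n))$. Therefore, uniformly in $s$ and $i$,

$$\mathbb E|L_s'|=O(\sqrt n),\qquad\mathbb E|L_s''|=O(n),\qquad\mathbb E\,W_i|L_s''|=O(n).\tag{10}$$

**Step 1: no cluster.** Summation by parts gives

$$S=\mathbb E\,\varphi_mL_{s_m}-\mathbb E\,\varphi_0L_{s_0}+\sum_{i=1}^m\mathbb E\,\varphi_{i-1}(L_{s_{i-1}}-L_{s_i}).$$

The point $t_i$ is the $q$-quantile of $F_{t_i-q}$, and $s_i=t_i-q+O(\kappa)$. By the bias constraint and (10), the boundary terms contribute at most $2b+O(\kappa\sqrt n)$. Taylor expansion of the sum has total error $O(mw^2n)=O(hk)$. Hence

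$$S\le-w\sum_i\mathbb E\,\varphi_{i-1}L'_{s_i}+n^{-1/2+o(1)}.\tag{11}$$

**Step 2: one cluster.** Direct substitution shows that $t_i$ is the $q$-quantile of $G_{s_i,i}$, and that $t_{i-1}$ is the $q$-quantile of $G_{s_i-\Delta,i}$. Thus

$$\mathbb E\,\varphi_iW_iL_{s_i}\ge\tfrac12-b,\qquad\mathbb E\,\varphi_{i-1}W_iL_{s_i-\Delta}\le\tfrac12+b .$$

Inequality (1) gives $\mathbb E(\varphi_i-\varphi_{i-1})W_iL_{s_i}\le\frac D2\,\mathbb P_{s_i}(M\in I_i)$. Combining the three bounds,

$$\mathbb E\,\varphi_{i-1}W_i(L_{s_i-\Delta}-L_{s_i})\le2b+\tfrac D2\,\mathbb P_{s_i}(M\in I_i).$$

Multiply by $w/\Delta\le w/\kappa=1/D$ and sum over $i$. By (10), Taylor expansion has total error $O(mw\Delta n)=O(hk)$. We obtain

$$-w\sum_i\mathbb E\,\varphi_{i-1}W_iL'_{s_i}\le\frac{6bh}\kappa+\frac S2+n^{-1/2+o(1)}.$$

Together with (11), this yields

$$\frac S2\le\frac{6bh}\kappa+|Z|+n^{-1/2+o(1)},\qquad Z=w\sum_i\mathbb E\,\varphi_{i-1}(W_i-1)L'_{s_i}.\tag{12}$$

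Here $bh/\kappa=O(\sqrt\Lambda\,e^{-\Lambda})$. It remains to bound $Z$.

**Step 3: truncation.** Let $\Gamma=(1+D)^{4k}$. Since $\log\Gamma\le8\epsilon k^2+O(k)$, we have $\Gamma\le n^{1/4}$ for large $n$. Put $\widetilde W_i=\min(W_i,\Gamma)$ and $Y_i=\widetilde W_i-\mathbb E\widetilde W_i$.

The event $W_i>\Gamma$ requires $n_x(I_i)>4k$. Under $G_{s,i}$ this count is binomial with mean at most $2k$, so the event has probability at most $e^{-2k/3}$. Using Cauchy–Schwarz for the second bound, we get

$$0\le1-\mathbb E\widetilde W_i\le e^{-2k/3},\qquad\mathbb E(W_i-\widetilde W_i)|L_s'|=O(\sqrt n\,e^{-k/3}).$$

Replacing $W_i-1$ by $Y_i$ therefore changes $Z$ by $O(h\sqrt n\,e^{-k/3})=O(\sqrt\Lambda\,e^{-k/3})$.

**Step 4: cancellation across cells.** Each $Y_i$ is a nondecreasing function of $n_x(I_i)$, with variance at most $\Gamma$. Given $n_x(I_i)$, the count of any other cell is binomial with $n-n_x(I_i)$ trials, and so is stochastically decreasing in $n_x(I_i)$. Distinct $Y_i$ thus have nonpositive covariance. A sum of $j$ of them has second moment at most $j\Gamma$.

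Let $Y^*=\max_j|\sum_{i\ge j}Y_i|$. Following the Rademacher–Menshov argument, split each tail sum into dyadic blocks, with at most one block per scale. At each scale, the second moments of all the blocks sum to at most $m\Gamma$. Hence

$$\|Y^*\|_2\le(1+\log_2m)\sqrt{m\Gamma}.$$

The sequence $\varphi_i$ is nondecreasing and lies in $[0,1]$. Summation by parts gives

$$\Big|\sum_iY_i\varphi_{i-1}L'_{s_i}\Big|\le Y^*V,\qquad V=|L_0'|+2\int_{-2h}^{2h}|L_s''|\,ds .$$

We have $\mathbb E\,L_sL_u=(1+asu)^n$, so $\|L_0'\|_2^2=an$. Apply Cauchy's estimate to this polynomial in $(s,u)$, on discs of radius $n^{-1/2}$. For $|s|\le2h$ it gives

$$\|L_s''\|_2^2\le4n^2\exp\big(an(|s|+n^{-1/2})^2\big)=n^2e^{O(\Lambda)}.$$

Thus $\|V\|_2\le n^{1/2+o(1)}$. Using $mw\le3h$ and $nw\le k$,

$$w\,\mathbb E\,Y^*V\le\sqrt{hk\Gamma}\;n^{o(1)}\le n^{-1/8+o(1)}.$$

Substituting Steps 3 and 4 into (12),

$$S\le O\big(\sqrt\Lambda\,(e^{-\Lambda}+e^{-k/3})\big)+n^{-1/8+o(1)}.$$

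Since $k\ge\frac18\sqrt{\log n}$ and $\Lambda=O(\log\log n)$, this is $O(\sqrt\Lambda\,e^{-\Lambda})$. This proves (9), and with it the main assertion.

For the final assertion, suppose $B_p=o(b^*)$. Choose $b\ge B_p$ so that $\Lambda\to\infty$ and $\Lambda=o(n)$. Then $\sqrt n\,|F(M)-q|\to\infty$ in probability, for every regular $F$. □
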